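# The General Intermixed Iteration at the Critical Constant with Independent Relaxation Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which relaxation parameters make the general intermixed iteration converge when each sequence has its own parameters, the viscosity parameter is fixed, and the coupling has the critical Lipschitz constant. More generally, let $m$ sequences in Hilbert spaces be coupled by a mapping that has a fixed point and an irreducible Lipschitz matrix $L$ of spectral radius one. We prove that a prescribed schedule of parameters in $[0,1]$ gives weak convergence for all such mappings, from every starting index, if and only if it does so for the finitely many real matrices obtained by changing signs in $L$. For the intermixed iteration with parameters bounded away from one, this is equivalent to the divergence of an explicit series.

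**MSC:** 47H09; 47J25; 60J10

**Keywords:** intermixed iteration; nonexpansive mapping; asynchronous relaxation; weak convergence

## 1. Introduction

Throughout, Hilbert spaces are real, and $P_C$ is the metric projection onto a nonempty closed convex set $C$.

In 2015, Yao, Kang and Li [1] introduced an iteration in which each of two sequences is anchored at a contractive image of the other. In 2020, Suwannaut [2] extended it to the *general intermixed iteration*

$$
\begin{aligned}
x_{n+1}&=(1-\beta_n)x_n+\beta_nP_C\big(\alpha_n\gamma f(y_n)+(I-\alpha_nA)Sx_n\big),\\
y_{n+1}&=(1-\beta_n)y_n+\beta_nP_C\big(\alpha_n\gamma g(x_n)+(I-\alpha_nA)Ty_n\big).
\end{aligned}\tag{1.1}
$$

Here $f,g$ are $\rho$-Lipschitz, $A$ is strongly positive with coefficient $\bar\gamma$, and $S,T$ come from equilibrium problems and variational inequalities. That paper assumes $\gamma\rho<\bar\gamma$ and $\alpha_n\to0$.

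The two sequences in (1.1) share the parameter $\beta_n$. What is required if each has its own, and the coupling no longer contracts? To isolate this question we fix $\alpha_n=\alpha$, take $\gamma\rho=\bar\gamma$, and consider

$$
\begin{aligned}
x_{n+1}&=(1-\beta^1_n)x_n+\beta^1_nP_C\big(\alpha\gamma f(y_n)+(I-\alpha A)Sx_n\big),\\
y_{n+1}&=(1-\beta^2_n)y_n+\beta^2_nP_C\big(\alpha\gamma g(x_n)+(I-\alpha A)Ty_n\big).
\end{aligned}\tag{1.2}
$$

We answer the question for any number of sequences.

**Definition 1.1.** Let $L$ be an irreducible nonnegative $m\times m$ matrix of spectral radius one.

(i). An *$L$-system* is a self-mapping $U=(U_1,\dots,U_m)$ of a product of closed convex subsets of Hilbert spaces that has a fixed point and satisfies
$$\|U_ix-U_iy\|\le\sum_jL_{ij}\|x^j-y^j\|.$$

(ii). A *schedule* is an array $\beta^i_n\in[0,1]$, $1\le i\le m$, $n\ge0$. An *orbit* is a sequence $(x_n)_{n\ge N}$, with arbitrary $N$ and $x_N$, such that
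$$x^i_{n+1}=(1-\beta^i_n)x^i_n+\beta^i_nU_ix_n.$$

(iii). The schedule is *$L$-convergent* if every orbit of every $L$-system converges weakly to a fixed point.

(iv). A *signing* of $L$ is a real matrix $M$ with $|M_{ij}|=L_{ij}$. It is an $L$-system on $\mathbb R^m$.

For $m=1$ this is the Krasnosel'skiĭ–Mann iteration, for which Reich [3] obtained weak convergence under $\sum\beta_n(1-\beta_n)=\infty$. When the spectral radius is below one, the theory of Chazan and Miranker [4] and Baudet [5] permits arbitrary update orders.

In the nonexpansive case, several sufficient conditions are known. Lubachevsky and Mitra [6] treated nonnegative matrices. Tseng, Bertsekas and Tsitsiklis [7] treated maximum-norm nonexpansive mappings with bounded delays and bounded gaps between updates. Berinde, Khan and Păcurar [8] studied two variables on the diagonal with one constant parameter. Chow, Wu and Yin [9] analysed cyclic updates with small steps, and Chandak [10] analysed two polynomial time scales with noise. Some of these works allow mappings, delays or noise that we do not. To our knowledge, no characterization of the convergent schedules was known for $m\ge2$.

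Our main result, Theorem 3.1, says that a schedule is $L$-convergent exactly when it works for the signings of $L$. Thus finitely many linear recursions, of the kind studied in signed consensus [11], decide the nonlinear problem in every Hilbert space. No continuity, comparability or bounded-gap condition is placed on the schedule. Theorem 3.2 and Corollary 3.3 give a series criterion for (1.2) when the parameters are bounded away from one.

**Remark 1.2.** Three ideas are borrowed. Reading an averaged iteration as a backward random walk comes from Cominetti, Soto and Vaisman [12]. Quadratic estimates weighted by Kolmogorov's absolute probabilities are used in consensus theory [13]. Looking for almost straight pieces of an orbit goes back to Ishikawa [14].

## 2. Preliminaries

Rescaling the norms by a Perron vector conjugates $L$ and its signings by a diagonal matrix. We therefore assume that $L$ is stochastic. Let $\pi>0$ be its stationary distribution. The kernel of $L-I$ consists of the constant vectors, its range is $\{w:\pi\cdot w=0\}$, and $w\le Lw$ forces $w$ to be constant. The letter $K$ denotes positive constants.

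Put
$$B_n=\operatorname{diag}(\beta^i_n),\qquad P_n=I+B_n(L-I),\qquad Q_n=I+(L-I)B_n .$$
Then $P_n$ is stochastic, $Q_n\ge0$, $\pi^\top Q_n=\pi^\top$ and $(L-I)P_n=Q_n(L-I)$. Define
$$h_0=0,\qquad q_n=\mathbf 1+(L-I)h_n,\qquad h_{n+1}=h_n+B_nq_n,\qquad \hat h_n=h_n+q_n=\mathbf 1+Lh_n .$$
We have $q_{n+1}=Q_nq_n$, so $q_n\ge0$ and $\pi\cdot q_n=1$. Hence each $h^i_n$ is nondecreasing with bounded increments, and the differences $h^i_n-h^j_n$ are bounded.

By compactness there are probability vectors $p_n$ with $p_n^\top=p_{n+1}^\top P_n$. Fix such a sequence. For a sequence of vectors $w=(w_n)$ set
$$\mathcal E(w)=\sum_{n\ge0}\sum_ip^i_{n+1}\beta^i_n(1-\beta^i_n)(w^i_n)^2,\qquad \Theta=\mathcal E(q).\tag{2.1}$$
The series $\Theta$ involves only $L$, the schedule and $p$.

The *backward chain* $(X_n,\xi_n)_{n\ge0}$ is the following Markov chain, run in decreasing time. The node $X_n$ has law $p_n$. Given $X_{n+1}=i$, we have $\xi_n=1$ with probability $\beta^i_n$, and then $X_n$ is drawn from row $i$ of $L$. Otherwise $\xi_n=0$ and $X_n=i$. When $\xi_n=1$, we say that the chain *visits* $X_n$ at time $n$ and at *level* $h_n^{X_n}$. The same rule can also be started from a given node at a given time.

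**Lemma 2.1** ([15]). *Let $U$ be a nonexpansive self-mapping of a closed convex subset of a Hilbert space, with a fixed point. If $\|x_n-Ux_n\|\to0$ and $\|x_n-z\|$ converges for each fixed point $z$, then $x_n$ converges weakly to a fixed point.*

**Lemma 2.2.** *Let $(x_n)_{n\ge N}$ be an orbit of an $L$-system with fixed point $z$. Put $r^i_n=\|U_ix_n-x^i_n\|$ for $n\ge N$, and $r_n=0$ for $n<N$. Then:*

*(i). The orbit is bounded and $\mathcal E(r)\le\max_i\|x^i_N-z^i\|^2$.*

*(ii). For $n\ge N$, the vectors $\eta_n=Q_nr_n-r_{n+1}$ are nonnegative and summable, and $R_n=\pi\cdot r_n$ decreases to a limit $R$.*

*(iii). If $R>0$, then $\Theta<\infty$. If every orbit of the matrix $L$ converges to a constant vector, then $r_n-Rq_n\to0$.*

*(iv). If $R=0$, the orbit converges weakly to a fixed point.*

*Proof.* (i) Put $d^i_n=\|x^i_n-z^i\|$. Since $d_{n+1}\le P_nd_n$, the number $\max_id^i_n$ is nonincreasing. The Hilbert space identity for convex combinations and Jensen's inequality give
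$$(d^i_{n+1})^2\le\sum_j(P_n)_{ij}(d^j_n)^2-\beta^i_n(1-\beta^i_n)(r^i_n)^2 .$$
Multiply by $p^i_{n+1}$ and sum over $i$ and $n$.

(ii) We have $r^i_{n+1}\le(1-\beta^i_n)r^i_n+\sum_jL_{ij}\beta^j_nr^j_n=(Q_nr_n)^i$. Also $\pi\cdot\eta_n=R_n-R_{n+1}$.

(iii) Put $e_n=r_n-R_nq_n$ for $n\ge N$. Then $e_{n+1}=Q_ne_n+\zeta_{n+1}$, where $\zeta_{n+1}=(\pi\cdot\eta_n)q_{n+1}-\eta_n$. Set $\zeta_N=e_N$. The $\zeta_s$ are summable and orthogonal to $\pi$, so $\zeta_s=(L-I)v_s$ with $\sum\|v_s\|_\infty<\infty$. Therefore
$$e_n=\sum_{s=N}^n(L-I)P_{n-1}\cdots P_sv_s .$$
As a function of $n\ge s$, the $s$-th term is the signed residual of the orbit of $L$ started from $v_s$ at index $s$. By (i) and Minkowski's inequality, $\mathcal E(e)^{1/2}\le\sum\|v_s\|_\infty$. Since $Rq_n\le r_n-e_n$, the first assertion follows. The second follows by dominated convergence.

(iv) We have $d_n\le Ld_n+r_n$, so every cluster point of $d_n$ is a constant vector. Hence all $d^i_n$ tend to $\lim_n\max_id^i_n$. The mapping $U$ is nonexpansive for the norm $(\sum\pi_i\|x^i\|^2)^{1/2}$, so Lemma 2.1 applies. ∎

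In particular, $\Theta=\infty$ implies $L$-convergence for every $L$. Example 4.2 shows that the converse can fail.

## 3. Weak Convergence Theorem

**Theorem 3.1.** *Let $L$ be an irreducible nonnegative matrix of spectral radius one. For any schedule in $[0,1]$, the following are equivalent:*

*(i). The schedule is $L$-convergent.*

*(ii). For each signing $M$ of $L$, each $N$ and each $y_N\in\mathbb R^m$, the sequence $y_{n+1}=(I-B_n+B_nM)y_n$ converges to a fixed vector of $M$.*

*Proof.* Clearly (i) implies (ii). Assume (ii). By Lemma 2.2(iv), it suffices to exclude an orbit with $R>0$. Suppose there is one. After shifting the schedule and scaling the norms, it starts at index $0$ and has $R=1$.

We will show that each trajectory $(x^i_n)_n$ is asymptotically made of straight pieces of one common length. Counting these pieces modulo two will produce a signing that violates (ii).

**Step 1.** We collect the first consequences of (ii).

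If $My=y$ for a signing $M$, then $|y|\le L|y|$. Hence
$$|y^i|\text{ is independent of }i,\qquad y^i=\operatorname{sgn}(M_{ij})\,y^j\ \text{ whenever }L_{ij}>0.\tag{3.1}$$
Negating one positive entry of $L$ gives a signing whose only fixed vector is $0$, because that entry lies on a directed cycle. If $\sum_n\beta^i_n<\infty$, an orbit of this signing started late from $\mathbf 1$ has $y^i_n\ge1/2$ forever. Thus $\sum_n\beta^i_n=\infty$ for every $i$.

It follows that the chain makes infinitely many visits almost surely. Also $h^i_n\to\infty$. Otherwise $q_n$ would converge to a nonzero vector, and some $\sum_n\beta^i_nq^i_n$ would diverge.

Taking $M=L$ in (ii) gives $P_{n-1}\cdots P_Nv\to(p_N\cdot v)\mathbf 1$. Consequently:

**(E)** On each fixed finite time window, the law of the chain started from any node at time $n$ converges, as $n\to\infty$, to the law of $(X,\xi)$.

Lemma 2.2 now gives $\Theta<\infty$ and $r_n-q_n\to0$.

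The terms of the series $\sum_t(\xi_t-\beta_t^{X_{t+1}})q_t^{X_{t+1}}$ are martingale differences in decreasing time, with total variance $\Theta$. By Doob's maximal inequality on finite blocks, the series is almost surely Cauchy. Let a visit to $i$ at time $n$ be followed by the next visit at time $n'<n$. Summing the terms between these times shows that, almost surely as $n\to\infty$,
$$\max_{n'<t\le n}|h^i_t-h^i_n|\to0,\qquad \hat h^i_{n'}-h^i_n\to0.\tag{3.2}$$

If $L_{ij}>0$, then $0\le h^j_n-h^j_s\le(\hat h^i_n-\hat h^i_s)/L_{ij}$ for $s\le n$. Linear interpolation therefore gives a Lipschitz function $\varphi_{ij}$ such that $\varphi_{ij}(\hat h^i_n)=h^j_n$ and $\varphi_{ij}(u)-u$ is bounded. By (3.2), if a visit to $i$ at level $u$ is followed by a visit to $j$, the latter has level $\varphi_{ij}(u)+o(1)$.

**Step 2.** We show that levels measure length along the orbit.

An *interval* is a triple $J=(i;s,n)$ with $s\le n$. Its left time is $s$ and its left level is $h^i_s$. Its length and chord are
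$$|J|=h^i_n-h^i_s,\qquad \chi(J)=\|x^i_n-x^i_s\|.$$
We claim that, as $s\to\infty$ and uniformly in $n$,
$$\sum_{s\le t<n}\beta^i_tr^i_t=|J|+o(1)(1+|J|).\tag{3.3}$$

Put $\Gamma_n=\sum_{t<n}B_t(r_t-q_t)$. The vector
$$(L-I)\Gamma_n=r_n-q_n-r_0+q_0+\sum_{t<n}\eta_t$$
converges. So $\Gamma_n=\Gamma^1_n\mathbf 1+d+\delta_n$ with $d$ fixed and $\delta_n\to0$. Sum the identity
$$\sum_j\pi_jq^j_t(\Gamma^j_{t+1}-\Gamma^j_t)=\sum_j\pi_j(r^j_t-q^j_t)(h^j_{t+1}-h^j_t)$$
over $s\le t<n$. The right side is $o(1)(1+|J|)$. The left side is
$$\Gamma^1_n-\Gamma^1_s+\sum_{t,j}\pi_jq^j_t(\delta^j_{t+1}-\delta^j_t).$$
Since $q_{t+1}-q_t=(L-I)(h_{t+1}-h_t)$, the variation of $q$ on $[s,n]$ is at most $K(1+|J|)$. Summation by parts bounds the last sum by $o(1)(1+|J|)$. This proves (3.3).

Chords are bounded, so (3.3) gives, uniformly as $s\to\infty$,
$$\chi(J)\le|J|+o(1).\tag{3.4}$$

**Step 3.** We find the longest straight pieces.

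Call a sequence of intervals $J_a$ *straight* if its left times tend to infinity and $|J_a|-\chi(J_a)\to0$. Let $\ell$ be the supremum of $\limsup|J_a|$ over straight sequences. Then $\ell<\infty$.

To see that $\ell>0$, choose $i$ with $q^i_s\ge1$ for infinitely many $s$, and drop the superscript $i$. For such an $s$, let $n$ be the largest index with $\sum_{s\le t<n}\beta_t\le1/2$. Put $J=(i;s,n+1)$. Since $q_{t+1}\ge(1-\beta_t)q_t$, we have $q_t\ge1/2$ on $[s,n]$. Hence $1/4\le|J|\le K$.

Write $w_t=U_ix_t-x^i_t$, and let $e$ be a unit vector with $\langle w_n,e\rangle=r_n$. The definition of $\eta_t$ gives
$$\|w_{t+1}-(1-\beta_t)w_t\|\le r_{t+1}-(1-\beta_t)r_t+\eta_t .$$
Thus $z_t=r_t-\langle w_t,e\rangle$ satisfies $z_{t+1}\ge(1-\beta_t)z_t-\eta_t$ and $z_n=0$. It follows that $z_t\le2\sum_{k\ge s}\eta_k=o(1)$ on $[s,n]$. By (3.3),
$$\chi(J)\ge\sum_{t=s}^n\beta_t\langle w_t,e\rangle\ge|J|-o(1).$$
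So $\ell\ge1/4$.

Call $J$ an *$\varepsilon$-segment* if $|J|$ and $\chi(J)$ are both within $\varepsilon$ of $\ell$. Call a straight sequence *maximal* if its lengths tend to $\ell$. A diagonal argument shows that maximal sequences exist. They have the following separation property.

**(O)** If two maximal sequences at the same node have left levels $u_a,u_a'$ with $\limsup|u_a-u_a'|<\ell$, then $u_a-u_a'\to0$.

Suppose instead that $u'_a-u_a\to d\in(0,\ell)$ along a subsequence. The four endpoints, in time order, determine three successive displacements $v_1,v_2,v_3$. By (3.4), their norms are at most $d$, $\ell-d$ and $d$, up to $o(1)$. But $\|v_1+v_2\|$ and $\|v_2+v_3\|$ tend to $\ell$. In a Hilbert space, this forces the norms to attain these bounds and the three directions to agree asymptotically. The unions of the intervals then form a straight sequence with lengths tending to $\ell+d$, a contradiction.

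**Step 4.** We follow a maximal sequence backward in time.

Given $J=(i;s,n)$ with $s\ge0$, mark each time $t\ge0$ independently with probability $\beta^i_t$, and also mark $-1$. Let $s',n'$ be the last marks strictly before $s,n$. Draw $j$ independently from row $i$ of $L$. The *pull-back* of $J$ is $J'=(j;s',n')$.

Let $D$ bound all chords and all $\|x^i_0-U_ix_t\|$. We use the conventions $h_{-1}=-\mathbf 1$ and $U_ix_{-1}=x^i_0$, and put $\chi(J')=D$ if $s'=-1$. Unrolling the recursions gives $x^i_n=\mathbb E\,U_ix_{n'}$ and $h^i_n=1+\mathbb E\,h^j_{n'}$. Hence
$$\mathbb E|J'|=|J|,\qquad \mathbb E\chi(J')\ge\chi(J).\tag{3.5}$$

Iterate with fresh randomness. The left endpoints are then the visits of the chain started from $i$ at time $s$. The right endpoints are the visits of the chain started from $i$ at time $n$. Fix a maximal sequence $(J_a)$. We prove:

**(P)** For each $\varepsilon>0$ there is $N$ such that, for all large $a$, with probability at least $1-\varepsilon$ every iterated pull-back of $J_a$ with left time at least $N$ is an $\varepsilon$-segment.

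Put $\Delta=|J|-\chi(J)$. By (3.4) and the definition of $\ell$, we can choose $\delta\in(0,1)$ with $5\sqrt\delta\le\varepsilon$, and then $\theta>0$ and $N_0$, such that for $s\ge N_0$
$$\Delta\le\sqrt\delta\ \Rightarrow\ \chi\le\ell+\varepsilon/2,\qquad \Delta\le\theta\ \Rightarrow\ \chi\le\ell+\delta .$$
Let $\Lambda=D/\theta$. Increase $N_0$ so that $(1+\Lambda)\Delta\ge-\delta$ for $s\ge N_0$. Define
$$Z(J)=(\ell+2\delta+\Lambda\Delta-\chi)+(\delta+\Delta).$$
For $s\ge N_0$ both brackets are nonnegative, and $Z(J)\le\sqrt\delta$ implies that $J$ is an $\varepsilon$-segment. On all intervals, $Z\ge-K_\delta$ for some constant $K_\delta$. By (3.5), $Z$ is a supermartingale along pull-backs. Also $Z(J_a)\to3\delta$.

Take $N>N_0$, and stop as soon as $Z>\sqrt\delta$ or the left time is below $N$. This stopping time is bounded, because left times strictly decrease. The stopped left time is below $N_0$ with probability at most $\max_i\prod_{N_0\le t<N}(1-\beta^i_t)$. Choose $N$ so that this is at most $\delta/K_\delta$. For large $a$, optional stopping gives
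$$4\delta\ge\sqrt\delta\;\mathbb P(\text{the stopped left time is at least }N)-\delta .$$
This proves (P).

**Step 5.** We show that the visited levels approach a sequence with spacing $\ell$.

Let $a\to\infty$ in (P) and use (E). With probability at least $1-\varepsilon$, all visits of $(X,\xi)$ at times at least $N$ are left endpoints of $\varepsilon$-segments. The Borel–Cantelli lemma gives:

**(V)** Almost surely, the visits are the left endpoints of a maximal sequence.

Call a real sequence $u_a\to\infty$ *$i$-charged with mass $b>0$* if, for every $\delta>0$,
$$\liminf_a\mathbb P(\text{the chain visits }i\text{ at a level within }\delta\text{ of }u_a)\ge b .$$
Such a sequence has three properties.

(a) Up to $o(1)$, it is the sequence of left levels of a maximal sequence at $i$. This follows from (V).

(b) The sequence $u_a+\ell$ is $i$-charged with mass $b$. To see this, fix $\varepsilon$ and a large $a$, and apply (P) to a much later starting interval. Outside an event of probability $\varepsilon$, a left endpoint at $i$ within $\delta$ of $u_a$ comes with a right endpoint within $\delta+\varepsilon$ of $u_a+\ell$. These visits lie in a finite time window, and (E) applies to both endpoint chains. Now let $\varepsilon\to0$.

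(c) If $L_{ij}>0$, then $\varphi_{ij}(u_a)$ is $j$-charged and
$$\varphi_{ij}(u_a+\ell)-\varphi_{ij}(u_a)\to\ell.$$
Indeed, after the first visit to $i$ within $\delta$ of $u_a$, the next visit is to $j$ with probability $L_{ij}-o(1)$. So (3.2) gives the first assertion.

For the second, use the coupling from (b) with $\varepsilon<bL_{ij}/2$. With probability at least $bL_{ij}-\varepsilon-o(1)$, an $\varepsilon$-segment at $i$ with left level within $\delta$ of $u_a$ pulls back to an $\varepsilon$-segment at $j$. By (E), with probability tending to one, both endpoint chains satisfy (3.2) at this step with error at most $\delta$. These events intersect for large $a$. Hence the displayed difference is $\ell+O(\delta+\varepsilon)$.

Next we construct charged sequences. Fix $i$. For large $u$, let $n$ be the first time with $h^1_n\ge u$. By irreducibility, with probability bounded away from zero, one of the first $m$ visits at times below $n$ is to $i$. By (3.2), with probability tending to one, these $m$ visits have levels in $[u-K,u+K]$. By (V), with probability tending to one, they are also left endpoints of $\varepsilon(u)$-segments, for some deterministic $\varepsilon(u)\to0$.

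By (O), two left levels of such segments at $i$ are either $o(1)$ apart or more than $\ell/2$ apart. Those in $[u-K,u+K]$ are thus covered by at most $4K/\ell+1$ real intervals of length $o(1)$. One of these intervals, centred at $\sigma_0(u)\in[u-K,u+K]$, is visited with probability at least a constant $b>0$.

Add a bounded nonnegative multiple of $\ell$ to $\sigma_0(u-K)$ to obtain a point $\sigma(u)$ with $|\sigma(u)-u|\le\ell/2$. By (b), the sequence $\sigma(u_a)$ is $i$-charged with mass $b$ whenever $u_a\to\infty$.

Define the *corners* of node $i$ by $u^i_{a+1}=\sigma(u^i_a+\ell)$, starting from a large $u^i_0$. They are $i$-charged with mass $b$. By (a), (b) and (O),
$$u^i_{a+1}-u^i_a\to\ell .$$
Every large level is within $\ell/2+o(1)$ of a corner. So (O) shows that the left levels of any maximal sequence at $i$ are within $o(1)$ of corners. By (V) and (3.2), almost surely $h^{X_n}_n$ is within $o(1)$ of a corner of $X_n$.

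By (a) and (c), we also have $\varphi_{ij}(u^i_a)=u^j_{a'}+o(1)$, where $a'$ eventually increases by one when $a$ does. Thus $a'=a-k_{ij}$ for a fixed integer $k_{ij}$.

Let $\nu(n,i)$ be the index of a corner of $i$ nearest to $h^i_n$. Using (3.2) once more, we conclude that almost surely, for all large $n$,
$$\nu(n+1,X_{n+1})=\nu(n,X_n)+\xi_nk_{X_{n+1}X_n}.\tag{3.6}$$

**Step 6.** We construct a signing that violates (ii).

Put $M_{ij}=(-1)^{k_{ij}}L_{ij}$, with $k_{ij}=0$ when $L_{ij}=0$. Let $b$ be the mass of the corners of node $1$, and take $\varepsilon<b/2$. Choose $N$ such that (3.6) holds for all $n\ge N$ with probability at least $1-\varepsilon$. Let $(y_n)$ be the orbit of $M$ with $y^i_N=(-1)^{\nu(N,i)}$. Unrolling its recursion along the chain gives
$$\mathbb E\big[(-1)^{\nu(n,X_n)}y_n^{X_n}\big]
=\mathbb E\,(-1)^{\nu(n,X_n)+\nu(N,X_N)+\sum_{N\le t<n}\xi_tk_{X_{t+1}X_t}}\ge1-2\varepsilon .$$

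By (ii), $y_n\to y$, where $My=y$ and $\|y\|_\infty\le1$. By (3.1) and (3.6), the variable $(-1)^{\nu(n,X_n)}y^{X_n}$ is almost surely eventually equal to some $Y\le1$. We have $\mathbb EY\ge1-2\varepsilon>0$. Therefore $y^1\ne0$ and $\mathbb P(Y<0)\le2\varepsilon<b$.

However, $(-1)^ay^1<0$ for every second $a$. By the reverse Fatou lemma, with probability at least $b$ the chain visits node $1$ within $\ell/4$ of infinitely many of these corners. On that event $Y<0$. This contradiction completes the proof. ∎

For cyclic couplings the criterion becomes a single series.

**Theorem 3.2.** *Let $m\ge2$ and $0<\kappa\le1$. Let $L_{ii}=1-\kappa$ and $L_{i,i+1}=\kappa$, with indices modulo $m$ and all other entries zero. Assume that $\sup_{i,n}\beta^i_n<1$ or $\kappa=1$. Then the schedule is $L$-convergent if and only if $\Theta=\infty$. If $\Theta<\infty$, convergence fails from index $0$ for a linear system on $(\mathbb R^2)^m$.*

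*Proof.* Sufficiency follows from Lemma 2.2. Suppose $\Theta<\infty$. Let $W^i_n$ count the changes of node made by the chain started from $i$ at time $n$, and let $v^i_n$ be its variance. Conditioning on the first step gives $\mathbb EW^i_n=\kappa h^i_n$ and
$$v^i_{n+1}=(P_nv_n)^i+\kappa\beta^i_n(1-\kappa\beta^i_n)(q^i_n)^2 .$$
The hypothesis gives $\kappa\beta^i_n(1-\kappa\beta^i_n)\le K\beta^i_n(1-\beta^i_n)$. Hence $\min_iv^i_n\le p_n\cdot v_n\le K\Theta$.

Identify $\mathbb R^2$ with $\mathbb C$. Let $\omega$ be a unit complex number with small argument $\theta>0$, and put
$$U_ix=(1-\kappa)x^i+\kappa\omega x^{i+1}.$$
Since $\omega^m\ne1$, the only fixed point is $0$. The orbit from $x_0=\mathbf 1$ is $x^i_n=\mathbb E\,\omega^{W^i_n}$. So $|x^i_n|\ge1-\theta^2v^i_n/2$, and for small $\theta$ we get $\max_i|x^i_n|\ge1/2$ for all $n$. ∎

We now return to the general intermixed iteration. A *stationary pair* of (1.2) is a pair $(x,y)$ that equals the pair of projections appearing there.

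**Corollary 3.3.** *Fix $\alpha,\bar\gamma>0$ with $\kappa=\alpha\bar\gamma\le1$, and a schedule with $\sup\beta^i_n<1$. Consider all data in a Hilbert space $H$ such that:*

*(i). $S,T:C\to C$ are nonexpansive;*

*(ii). $f,g:C\to H$ are $\rho$-Lipschitz, with $\gamma\rho=\bar\gamma$;*

*(iii). $A$ is self-adjoint and $\bar\gamma I\le A\le\alpha^{-1}I$;*

*(iv). a stationary pair exists.*

*Then (1.2) converges weakly to a stationary pair, for all such data and all starting points, if and only if*
$$\sum_n\Big[p^1_{n+1}\beta^1_n(1-\beta^1_n)(q^1_n)^2+(1-p^1_{n+1})\beta^2_n(1-\beta^2_n)(2-q^1_n)^2\Big]=\infty .$$
*Here $q^1_0=1$, $p^1_n\in[0,1]$, and, with $\lambda_n=1-\kappa\beta^1_n-\kappa\beta^2_n$,*
$$q^1_{n+1}=\lambda_nq^1_n+2\kappa\beta^2_n,\qquad p^1_n=\lambda_np^1_{n+1}+\kappa\beta^2_n .$$

*Proof.* Since $\|I-\alpha A\|\le1-\kappa$, the two projections in (1.2) form an $L$-system as in Theorem 3.2 with $m=2$. The displayed series is $\Theta$. The counterexample in that theorem is the case $C=H=\mathbb C$, $S=T=I$, $A=\bar\gamma I$ and $f(x)=g(x)=\rho\omega x$. ∎

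Corollary 3.3 covers the operators of [2] with fixed parameters. There $S$ is the resolvent of a combination of equilibrium problems with common solution set $\Omega_1$, and $T$ is the projected step for a combination of variational inequalities with common solution set $\Omega_2$. Both are averaged, with fixed point sets $\Omega_1$ and $\Omega_2$.

Suppose that $\kappa<1$ and that some stationary pair $z$ lies in $\Omega_1\times\Omega_2$. Then so does the limit $w$. Indeed, adding the two Lipschitz estimates for $w-z$ forces $\|Sw^1-z^1\|=\|w^1-z^1\|$ and $\|Tw^2-z^2\|=\|w^2-z^2\|$. Averagedness then gives $Sw^1=w^1$ and $Tw^2=w^2$. Without such a pair $z$, the limit is only a stationary pair.

The next corollary allows any number of time scales.

**Corollary 3.4.** *Let $L$ be as in Theorem 3.1. Suppose that $\sum_n\beta^1_n=\infty$, $\sup_n\beta^1_n<1$, and $\beta^1_n\le K\beta^i_n$ for all $i,n$. Then the schedule is $L$-convergent. In particular, this holds for $\beta^i_n=(n+2)^{-s_i}$ with arbitrary $s_i\in(0,1]$.*

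*Proof.* Realize the backward chain using independent marks at each node. Consider $m$ consecutive time blocks, each with $\sum\beta^1_t\in[K,K+1]$. With probability at least a constant $c>0$, three things happen: node $1$ has no mark, every other node has a mark in each block, and the jumps follow a shortest path to node $1$. The chain then ends at node $1$. Thus $p^1_n\ge c$.

The vector $(\pi_iq^i_n)_i$ is the law of a forward chain with the same marking probabilities and the irreducible jump matrix $(\pi_jL_{ji}/\pi_i)$. The same argument bounds $q^1_n$ away from zero for large $n$. Hence $\Theta=\infty$. The last assertion follows by numbering the nodes so that $s_1$ is largest. ∎

## 4. Examples

**Example 4.1.** In Corollary 3.3, let the two sequences take turns. In the $k$-th turn one of them makes $n_k\ge1$ steps with a fixed parameter $\beta\in(0,1)$, while the other waits. Convergence holds for all admissible data if and only if
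$$\sum_k(1-\kappa\beta)^{n_k}=\infty .$$

*Solution.* Put $a=\kappa\beta$. Consider a turn of node $i$ that starts at time $s>0$ and has length $n$. By the recursions for $p$ and $q$, it contributes
$$\beta(1-\beta)\,p^i_{s+n}(q^i_s)^2(1-a)^{n-1}\sum_{t=0}^{n-1}(1-a)^t$$
to $\Theta$. The adjacent steps update the other node, so $2a\le q^i_s\le2$ and $a\le p^i_{s+n}\le1$. The contribution is therefore comparable to $(1-a)^n$. ∎

For $\kappa=\beta=1/2$ and $n_k=\lceil c\log(k+1)\rceil$, the exact condition is $c\le1/\log(4/3)\approx3.476$. Yet each sequence separately satisfies Reich's condition for every $c>0$.

**Example 4.2.** Let $m=3$, $L_{ii}=0$ and $L_{ij}=1/2$ for $i\ne j$. Update one node at a time with parameter $1$, so that $\Theta=0$. Then:

(i). The periodic order $1,2,3$ is not $L$-convergent.

(ii). The periodic order $1,2,1,3$ is $L$-convergent.

(iii). In $\ell^1$, the order $1,2,1,3$ need not even make the residuals tend to zero.

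*Solution.* (i) Negate the entries above the diagonal. Each period then sends $\mathbf 1$ to $-\mathbf 1$.

(ii) Fix a signing $M$, and let $W$ be the matrix of one period. Then $\|W\|_\infty\le1$. Suppose $Wy=\lambda y$ with $|\lambda|=1$ and $\|y\|_\infty=1$.

Each $|(Wy)^i|$ is bounded by a convex combination of $|y^2|$ and $|y^3|$ with both weights positive. So $|y^2|=|y^3|=1$, and no cancellation occurs in any of the four updates. After each update of $i$ we therefore have $x^i=\operatorname{sgn}(M_{ij})x^j$ for both $j\ne i$.

The two updates of node $1$ see the same $x^3$, so they see the same $x^2$. Hence $x^2$ is unchanged over the period, and $\lambda=1$. No update then changes $y$, so $My=y$. Since $W$ is power bounded, every orbit of $M$ converges to a fixed vector. Theorem 3.1 applies.

(iii) Work in $\ell^1$ over the finite words in the letters $1,2,3$. Let $V_j$ prepend the letter $j$, and put $U_ix=\frac12\sum_{j\ne i}V_jx^j$. This mapping fixes $0$ and has Lipschitz matrix $L$. Start each sequence at the unit mass on the empty word.

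Then $x^i_n$ is the law of the word of visits of the chain started from $i$ at time $n$. The marks are deterministic, so no word in its support is a proper prefix of another. By periodicity, every word in the support of $x^i_{n+4}$ properly extends one in the support of $x^i_n$. Thus $\|x^i_{n+4}-x^i_n\|=2$ for all $n$. ∎

## 5. Conclusion

For an irreducible Lipschitz matrix of spectral radius one, a schedule gives weak convergence for all Hilbert space systems with a fixed point exactly when it does so for the signings of the matrix. For the general intermixed iteration at $\gamma\rho=\bar\gamma$, with fixed $\alpha$ and parameters bounded away from one, the exact condition is $\Theta=\infty$. For three sequences this series can vanish although convergence holds, and the Hilbert space hypothesis cannot simply be dropped. The critical case with $\alpha_n\to0$ is not treated here.
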